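# The stability boundary of learning in random games with many players and any number of actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider experience-weighted attraction learning, with memory loss $\alpha$ and intensity of choice $\beta$, in Gaussian games with $p$ players and $N$ actions. Sanders, Galla and Farmer predicted that, for competitive games with $N=\infty$ and large $p$, the mean-field fixed point loses stability at $\alpha/\beta\approx\sqrt{e(p-1)}$. We prove that for every fixed $N\ge2$ the boundary is asymptotic to $\sqrt{ep(1-1/N)}$, and that it governs all fixed points of the game. Above it exactly one fixed point is stable. Below it all are unstable, and learning fails to converge from almost every initial condition. For positively correlated payoffs we find the exact boundary for the existence of a stable diffuse fixed point. For common-interest games it is about $1.64$ times the zero-sum value, where a factor of two had been predicted. The results hold in discrete and in continuous time.

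## 1. Introduction

Equilibrium is a useful description of a game only if the players can reach it. One way to test this is to draw a game at random and ask whether a standard learning rule settles down.

Galla and Farmer [1] did so for two players using experience-weighted attraction (EWA) [2]. Sanders, Galla and Farmer [3] treated $p$ players. They sent the number of actions to infinity, assumed a fixed point of the resulting effective process, and computed where it becomes unstable. For competitive games the boundary approaches $\alpha/\beta=\sqrt{e(p-1)}$. Their procedure does not cover positively correlated payoffs. Chan, de Keijzer, Galla, Leonardos and Ventre [4] extended it to that case with a further ansatz, and proposed a large-$p$ formula from numerical solutions. These calculations are not rigorous. They also follow a single fixed point, whose instability does not prevent convergence to another.

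Here the number of actions is arbitrary and fixed, and the number of players grows. In this limit we locate the boundary rigorously for every payoff correlation. For competitive games we control every fixed point, including those near the boundary of the strategy space. This turns a local stability criterion into a proof of non-convergence.

Our main tool is the Kac–Rice formula. McLennan [5] used a formula of this kind to count Nash equilibria. Fyodorov and Khoruzhenko [6] applied it to non-gradient random fields, and Belga Fedeli, Fyodorov and Ipsen [7] to fields resembling ours near uniform play. Ben Arous, Fyodorov and Khoruzhenko [8] identified a phase of "absolute instability", in which all equilibria are unstable. Those random fields are rotation invariant. The Jacobian of a game instead has zero diagonal blocks and columns of very different sizes. We handle it with an anti-concentration bound for its characteristic polynomial.

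Section 2 defines the model and Sec. 3 states the results. Section 4 proves them, using estimates established in the Appendix. Section 5 compares them with the earlier predictions.

## 2. Model

### 2.1 Random games with $p$ players

We use the ensemble of [3]. Player $\mu$ receives $N^{-(p-1)/2}A^\mu_{i_1\dots i_p}$ at the action profile $(i_1,\dots,i_p)$. The entries of $A$ are jointly Gaussian, with mean zero and variance one, and are independent for different profiles. At a single profile, two players' payoffs have correlation
$$\tau_p=\frac{\Gamma}{p-1},\qquad -1\le\Gamma\le p-1 .$$
The game is zero-sum at $\Gamma=-1$ and has identical payoffs at $\Gamma=p-1$.

A strategy $x^\mu\in(0,\infty)^N$ is normalized to have sum $N$. Contracting the payoff tensor of player $\mu$ with the other players' strategies gives a vector $u^\mu(x)\in\mathbb R^N$.

### 2.2 Experience-weighted attraction

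For $0<\alpha<1$ and $\beta>0$ the learning rule is
$$x_i^\mu(t+1)\propto x_i^\mu(t)^{1-\alpha}\exp\big(\beta u_i^\mu(x(t))\big).$$
Let $P$ be the orthogonal projection onto $E=\mathbf 1^\perp\subset\mathbb R^N$. Put $d=N-1$, $n=pd$ and $r=\beta/\alpha$. In the coordinates $y^\mu=P\ln x^\mu$ on $E^p\cong\mathbb R^n$, the rule and its continuous-time limit are
$$y\mapsto(1-\alpha)y+\alpha f(y),\qquad \dot y=-y+f(y),\qquad f^\mu=rPu^\mu. \tag{1}$$
Their fixed points are the solutions of $y=f(y)$.

A fixed point, or its Jacobian $M=Df$, is called *stable* if all eigenvalues of $M$ have modulus below $1$. It is *unstable* if some eigenvalue has real part above $1$. These conditions give linear stability and instability, respectively, for both systems in (1). *Semistable* means not unstable.

### 2.3 Parameters

Define
$$\lambda_p=\frac{r^2p(N-1)}N,\qquad q_\mu=\frac{|x^\mu|^2}N\in[1,N),\qquad R(y)=\sum_\mu\ln q_\mu .$$
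Here $R$ is the Rényi divergence of order two between joint play and uniform play. We call strategies *diffuse* if $R$ stays bounded as $p\to\infty$.

Throughout, $N\ge2$ is fixed. Constants $c,C>0$ may depend on $N$ and on other fixed parameters, but not on $p$. "With high probability" means with probability at least $1-e^{-cp}$ for all large $p$.

## 3. The phase diagram

*Negatively correlated payoffs.* Our main result covers the whole strategy space.

**Theorem 1.** *Fix $\Gamma\in[-1,0)$ and let $\lambda_p\to\lambda\in(0,\infty]$. With high probability:*

*(a) If $\lambda>1/e$, every fixed point is unstable. For each system in (1), the initial conditions whose trajectories converge have Lebesgue measure zero.*

*(b) If $\lambda<1/e$, exactly one fixed point is stable, and all others are unstable.*

The boundary is therefore $\alpha/\beta\sim\sqrt{ep(1-1/N)}$.

*Arbitrary correlations.* Suppose $\tau_p\to\tau\in[0,1]$. Any fixed $\Gamma$ gives $\tau=0$. Put
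$$\Lambda(R)=\frac{Re^{-R}}{(1+\tau R)^2}.$$
This function increases up to the positive root $R_c\le1$ of $\tau R^2+(1+\tau)R=1$ and then decreases. Let $\lambda_c(\tau)=\Lambda(R_c)$, so that $\lambda_c(0)=1/e$. For $0<\lambda<\lambda_c$, let $R_-<R_+$ be the roots of $\Lambda(R)=\lambda$, and set
$$B_\varepsilon^\pm=\{y:\ |R(y)-R_\pm|\le\varepsilon,\ \max_\mu|y^\mu|\le\varepsilon\}.$$

**Theorem 2.** *Let $\tau_p\to\tau\in[0,1]$ and $\lambda_p\to\lambda\in(0,\infty)$.*

*(a) If $\lambda<\lambda_c(\tau)$ and $\varepsilon>0$ is small enough, then with high probability $B^-_\varepsilon$ contains exactly one fixed point, and it is stable.*

*(b) If $\lambda>\lambda_c(\tau)$ and $K<\infty$, then with high probability every fixed point with $R\le K$ is unstable.*

*Uncorrelated payoffs.* Theorem 1 does not extend to $\Gamma=0$. A pure Nash equilibrium then exists with probability tending to $1-1/e$ [9]. The expected number of pure equilibria in which some player's advantage, in units of $A$, is below $p^{-2}$ is $O(1/p)$. Also $\max|A|\le p$ with high probability.

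Take an equilibrium with all advantages at least $p^{-2}$, and let $\Delta=\frac12rN^{(p-1)/2}p^{-2}$, which is exponentially large. Consider the closed convex set where each player's equilibrium action leads by at least $\Delta$ in $y$. The map $f$ preserves this set, and $\|Df\|\le p^C\Delta e^{-\Delta}$ on it. So it contains a stable fixed point, whatever the value of $\lambda$.

## 4. Kac–Rice approach

### 4.1 Counting formula

We count fixed points of $\theta f$, where $\theta(y)\in[0,1]$ is a smooth deterministic cutoff. Except in the proof of Theorem 2(a), $\theta\equiv1$. Set
$$\sigma=\theta re^{R/2},\qquad a=\frac{n\sigma^2}N=\lambda_p\theta^2e^R,\qquad M=\theta Df,$$
$$\hat x^\mu=x^\mu/|x^\mu|,\qquad v_\mu=P\hat x^\mu,\qquad z^\mu=\sqrt{q_\mu}\,y^\mu .$$
We write $v,z$ for the stacked vectors. Then $|v_\mu|^2=1-1/q_\mu$, so $|v|^2\le\min(R,p)$. Moreover,
$$c\min(|y^\mu|^2,1)\le\ln q_\mu\le C|y^\mu|^2, \tag{2}$$
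and near $y^\mu=0$ we have $v_\mu=y^\mu/\sqrt N+O(|y^\mu|^2)$ and $\ln q_\mu=|y^\mu|^2/N+O(|y^\mu|^3)$.

Let $g^\mu$ be $A^\mu$ contracted with all $\hat x^\kappa$, $\kappa\ne\mu$, and let $h^\mu=Pg^\mu$. Then $\theta f^\mu=\sigma q_\mu^{-1/2}h^\mu$, so $y$ is a fixed point exactly when $h=z/\sigma$. The covariance of $h$ is
$$V=I+\tau_p\Big(vv^T-\bigoplus_\mu v_\mu v_\mu^T\Big),\qquad \frac1N I\preceq V\preceq\Big(1+\tau_p^+|v|^2+\frac1{p-1}\Big)I . \tag{3}$$
Here $\tau_p^+=\max(\tau_p,0)$. The lower bound holds because $V\succeq I-\bigoplus v_\mu v_\mu^T$, by positivity of the payoff correlation matrix.

We have $\det V\ge c$ in both situations that will occur. If $R\le K$, the trace norm of $V-I$ is at most $2K$. If $\tau_p\le0$, at most one eigenvalue of $V$ is below $1$.

Write $\mathbb E_y,\mathbb P_y$ for conditioning on $h=z/\sigma$. On $\{\theta>0\}$ the field is smooth and Gaussian with nondegenerate values. By the Kac–Rice formula [10, Ch. 6], the expected number of fixed points in a set $B\subset\{\theta>0\}$ with $M\in\mathcal A$ is
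$$\int_B\varphi(y)\,\mathbb E_y\big[|\det(I-M-Y)|\,\mathbf 1_{M\in\mathcal A}\big]\,dy,\qquad Y=y(\nabla\ln\theta)^T, \tag{4}$$
where
$$\varphi(y)=\frac{e^{dR/2}}{(2\pi\sigma^2)^{n/2}\sqrt{\det V}}\exp\Big(-\frac{z\cdot V^{-1}z}{2\sigma^2}\Big).$$

If $4\tau a\le1$, let $w$ be the solution of $a=w/(1+\tau w)^2$ with $\tau w\le1$. Let $\mathrm{sc}_b$ denote the centered semicircle law of variance $b$, with $\mathrm{sc}_0=\delta_0$. Its standard transforms are
$$\int\frac{d\,\mathrm{sc}_{\tau a}(t)}{1-t}=1+\tau w,\qquad L(a):=\int\ln(1-t)\,d\,\mathrm{sc}_{\tau a}(t)=\frac{\tau w}2-\ln(1+\tau w). \tag{5}$$
Set $L(a)=-\infty$ if $4\tau a>1$. The following is proved in Appendix A2.

**Lemma 3.** *Consider a sequence of points with $R$ and $a$ bounded, and deterministic matrices $Y$.*

*(i) $(\mathbb E_y\det(I-M-Y)^4)^{1/4}\le[C(1+|y|+\|Y\|)]^n$.*

*Suppose also that $|y|$ is bounded and $a\to a_0>0$.*

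*(ii) $\limsup n^{-1}\ln\big(\mathbb E_y[\det(I-M)^2\mathbf 1_{M\text{ semistable}}]\big)^{1/2}\le L(a_0)$.*

*(iii) If $(1+\tau)^2a_0<1$ and $\|Y\|_F$ is bounded, then $\limsup n^{-1}\ln(\mathbb E_y\det(I-M-Y)^2)^{1/2}\le L(a_0)$.*

### 4.2 Fixed point solution

Assume $R\le K$. By (3), $z\cdot V^{-1}z\ge c|y|^2$. When $\theta\equiv1$ and $0<\lambda<\infty$, Lemma 3(i) therefore shows that $|y|>K_1$ contributes at most $e^{-n}$ to (4), for a large constant $K_1$. So we consider bounded $|y|$.

Let $J=\{\mu:|y^\mu|>p^{-1/4}\}$. By (2), $|J|\le C\sqrt p$. Put
$$\varrho=\frac1N\sum_{\mu\notin J}|y^\mu|^2,\qquad \ell=\sum_{\mu\in J}|y^\mu|^2,$$
so that $\varrho-o(1)\le R\le\varrho+C\ell+o(1)$. We claim that
$$\frac{z\cdot V^{-1}z}N\ge\frac{\varrho}{1+\tau\varrho}+c_1\ell-o(1). \tag{6}$$
This always holds with $c_1=0$: deleting the coordinates in $J$ from $z$ and $V$ decreases the quadratic form, and (3) applies to what remains.

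It holds with $c_1>0$ in two cases. The first is $\tau=0$, directly from (3). The second is $R\le1$ and $\max|y^\mu|\le\delta$, for a small $\delta=\delta(N)$. In that case $|v|^2\le\varrho+3\ell/(2N)+o(1)$, so the left side of (6) is at least
$$\frac{\varrho+\ell/N}{1+\tau\varrho+3\tau\ell/(2N)}-o(1).$$
This suffices because $\tau\varrho\le1+o(1)$.

Now consider regions $B=B_p$ on which $R$, $|y|$, $a$ and $1/a$ are bounded. For $\varrho_0\ge1/p$, the part with $\varrho\le\varrho_0$ has volume at most $e^{o(n)}(2\pi eN\varrho_0/n)^{n/2}$. Indeed, the choice of $J$ and its coordinates change the volume of a ball by a factor at most $e^{O(\sqrt p\ln p)}$.

Let $\mathcal D(y)$ be the root mean square in Lemma 3(ii), or in Lemma 3(iii) where that applies. Cut the range of $\varrho$ into intervals of length $1/p$. In the interval contributing most, take a point nearly maximizing $\varphi\mathcal D$, and pass to subsequences. This gives
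$$\limsup\frac1n\ln\int_B\varphi\,\mathcal D\,dy\le\max\Big[\Phi(\varrho,a)-\frac{c_1\ell}{2a}\Big]. \tag{7}$$
The maximum is over the compact set of limit points of $(\varrho,\ell,a)$ in $B$, and $\Phi$ is the upper semicontinuous function
$$\Phi(\varrho,a)=\frac12\Big[1+\ln\frac\varrho a-\frac{\varrho}{a(1+\tau\varrho)}\Big]+L(a).$$
When $4\tau a\le1$, substituting $t=\varrho/w$ gives
$$2\Phi=\ln t-(t-1)\frac{1+\tau w}{1+\tau\varrho}.$$
Suppose $\tau\varrho\le1$. For $t>1$ the fraction is at least $(1+1/t)/2$, and $\ln t<(t-1/t)/2$. For $t<1$ it is at most $2/(1+t)$, and $\ln t<2(t-1)/(t+1)$. Hence
$$\tau\varrho\le1\ \Longrightarrow\ \Phi(\varrho,a)\le0,\ \text{ with equality only if }\ a=\frac{\varrho}{(1+\tau\varrho)^2}. \tag{8}$$
For $a=\lambda e^\varrho$, the equality condition is $\Lambda(\varrho)=\lambda$.

### 4.3 Stability analysis

The next lemma, also proved in Appendix A2, decides the stability of these solutions.

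**Lemma 4.** *Let $\theta\equiv1$ and $0<\lambda<\lambda_c(\tau)$. For small $\varepsilon$ and large $p$:*

*(i) $\mathbb P_y(M\text{ is not stable})\le e^{-cn}$ for all $y\in B_\varepsilon^-$;*

*(ii) if $\tau=0$, then $\mathbb P_y(M\text{ is semistable})\le e^{-cn}$ for all $y\in B^+_\varepsilon$.*

**Proof of Theorem 2(b).** Every limit point in (7) satisfies $a\ge\lambda e^\varrho>\varrho/(1+\tau\varrho)^2$. If $\tau\varrho\le1$, then $\Phi<0$ by (8). If $\tau\varrho>1$, then $a>\Lambda(1/\tau)e^{1/\tau}=1/(4\tau)$, so $\Phi=-\infty$. The expected number of semistable fixed points with $R\le K$ is thus exponentially small. ∎

**Proof of Theorem 2(a).** Choose $R_-<R_1<R_2<R_c$ and take
$$\theta(y)=\theta_1(R(y))\,\theta_2\Big(\sum_\mu|y^\mu|^4\Big).$$
Here $\theta_1$ equals $1$ on $[0,R_1]$ and vanishes beyond $R_2$, while $\theta_2$ equals $1$ on $[0,\delta^4/2]$ and vanishes beyond $\delta^4$. On the support of $\theta$, both $|y|$ and $|\nabla\theta|$ are bounded. Since $\theta(0)=1$, no fixed point of $\theta f$ has $\theta=0$.

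Where $\theta<1$ we have $|y|\ge c$. By Lemma 3(i), the set $\{0<\theta\le\theta_0\}$ contributes at most $\sup_{\theta\le\theta_0}(C\theta^{-2}e^{-c/\theta^2})^n$ to (4). This is below $e^{-n}$ for small $\theta_0$.

On the rest of the support, limit values of $a$ are at most
$$\lambda e^{R_2}<\frac{R_2}{(1+\tau R_2)^2}<\frac1{(1+\tau)^2}.$$
So (7) applies with Lemma 3(iii) and $c_1>0$. Its exponent is nonpositive, and can vanish only if $\ell=0$. In that case $\theta_2=1$ and $R=\varrho$ in the limit, and (8) requires $\Lambda(\varrho)=\lambda\theta_1(\varrho)^2$. The only solution in $(0,R_2]$ is $R_-$. Thus with high probability all fixed points of $\theta f$ lie in $B^-_\varepsilon$, near which $\theta\equiv1$.

By (7), Lemma 4(i) and Cauchy–Schwarz, with high probability all of them are stable. Each then has $\det(I-M)>0$. The map $y\mapsto y-\theta f(y)$ is the identity outside a compact set, so it has degree one. Hence it has exactly one zero. ∎

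### 4.4 The whole strategy space

Strategies far from uniform are covered by the following result, proved in Appendix A4.

**Proposition 5.** *Fix $\Gamma\in[-1,0)$ and suppose $\liminf\lambda_p>0$. There is a constant $K_0$ such that the expected number of semistable fixed points with $a\ge K_0$ is at most $e^{-cp}$ for large $p$.*

**Proof of Theorem 1.** By Proposition 5 we need only consider $a=\lambda_pe^R<K_0$. This set is eventually empty if $\lambda=\infty$. Otherwise $R$ is bounded on it, and for $\lambda>1/e$ Theorem 2(b) shows that all its fixed points are unstable.

For $\lambda<1/e$, apply (7) with $\tau=0$ and $c_1>0$. With high probability all semistable fixed points lie in $B_\varepsilon^-\cup B_\varepsilon^+$. Lemma 4(ii), (7) and Cauchy–Schwarz exclude $B_\varepsilon^+$. Theorem 2(a) then gives (b).

It remains to prove non-convergence in (a). Let $F$ be the map in (1), or the time-one map of the flow. Preimages of null sets under $F$ are null. For the flow, $F$ is a diffeomorphism. The discrete map is analytic, and its Jacobian determinant is not identically zero because $Df\to0$ near pure profiles.

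At an unstable fixed point, split the space according to whether the eigenvalues of $DF$ have modulus above $1$, and use adapted norms. Take two orbits that stay in a small ball around the point. If the expanding component of their difference exceeded the other component, it would continue to do so and would grow geometrically, which is impossible. The points whose orbits stay in the ball therefore lie on a Lipschitz graph of positive codimension.

Since $f$ is bounded, trajectories are bounded in $y$, and finitely many such open balls cover the fixed points. A convergent trajectory eventually stays in one of them. Its initial condition thus lies in a countable union of null sets. ∎

## 5. Comparison with the generating-functional predictions

The calculations of [3, 4] take $N\to\infty$ first, whereas we take $p\to\infty$ first. In our limit the boundary is
$$\frac\alpha\beta\sim\sqrt{\frac{p\,(1-1/N)}{\lambda_c(\tau)}}.$$
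For competitive games, letting $N$ grow recovers the constant $\sqrt e$ of [3]. At finite $N$ the boundary is lower by the factor $\sqrt{1-1/N}$. The discrepancy reported in the small-$N$ simulations of [3] has the same sign.

For $\tau>0$, Ref. [4] proposes $(1+\tau)\sqrt{e(p-1)}$, which corresponds to $\lambda=\Lambda(1)$. At $R=1$ the edge of the bulk spectrum, $(1+\tau)\sqrt a$, reaches $1$. But the solutions $R_\pm$ merge earlier, at $R_c<1$, so $R=1$ is not on the branch of Theorem 2(a).

For identical payoffs, $R_c=\sqrt2-1$ and $\lambda_c^{-1/2}\approx2.703$, compared with $2\sqrt e\approx3.297$. For every fixed $N$, the ratio of the common-interest boundary to the zero-sum boundary therefore tends to about $1.64$.

## 6. Conclusions

In competitive games with many players, learning almost never converges when $\alpha/\beta$ is below $\sqrt{ep(1-1/N)}$ by a fixed factor. Above this value there is exactly one stable fixed point. Two actions per player are enough for this transition, and no continuous-time approximation is needed.

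We have not shown that the non-convergent trajectories have positive Lyapunov exponents, nor determined the basin of the stable fixed point. Our estimates are not uniform in $N$. For $\Gamma\ge0$ the boundary concerns diffuse fixed points only, and the example in Sec. 3 shows that such a restriction is needed already at $\Gamma=0$.

## Appendix

We use two standard facts about a Gaussian $n\times n$ matrix $X$ whose covariance operator, for the Frobenius inner product, has norm at most $s^2$. First, $\mathbb E\|X-\mathbb EX\|\le2s\sqrt n$. Second, Gaussian isoperimetry gives
$$\mathbb P(X\in\mathcal A)\ge\tfrac12\ \Longrightarrow\ \mathbb P\big(\operatorname{dist}_F(X,\mathcal A)>t\big)\le e^{-t^2/2s^2}. \tag{9}$$

### A1. The conditioned Jacobian

Let
$$S_\nu=\frac{\partial x^\nu}{\partial y^\nu}=\operatorname{diag}(x^\nu)-\frac{x^\nu x^{\nu T}}N.$$
Then $S_\nu\mathbf 1=0$, $\|S_\nu\|\le N$, and $S_\nu=I+O(|y^\nu|)$ on $E$. Let $H^{\mu\nu}$ be $A^\mu$ contracted with all $\hat x^\kappa$, $\kappa\ne\mu,\nu$. We have $M^{\mu\mu}=0$ and, for $\mu\neq\nu$,
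$$M^{\mu\nu}=\sigma(Nq_\mu q_\nu)^{-1/2}PH^{\mu\nu}S_\nu .$$

Let $Q_\mu$ project onto $(\hat x^\mu)^\perp$. Let $U_\mu:E\to(\hat x^\mu)^\perp$ be the restriction of the plane rotation taking $\mathbf 1/\sqrt N$ to $\hat x^\mu$. The singular values of $PU_\mu$ lie in $[N^{-1/2},1]$, and $PU_\mu=I+O(|y^\mu|)$.

Express each tensor index in an orthonormal basis beginning with $\hat x^\mu$. This preserves the law of $A$ and gives
$$H^{\mu\nu}=g^\mu\hat x^{\nu T}+\hat x^\mu(\tau_pQ_\nu g^\nu+\zeta^{\mu\nu})^T+U_\mu G^{\mu\nu}U_\nu^T .$$
The families $g,\zeta,G$ are independent, and:

- The $G^{\mu\nu}$ are standard Gaussian $d\times d$ matrices. The only correlations are $\mathbb EG^{\mu\nu}_{ij}G^{\nu\mu}_{ji}=\tau_p$.
- The regression residuals $\zeta^{\mu\nu}=Q_\nu\big((H^{\mu\nu})^T\hat x^\mu-\tau_pg^\nu\big)$ are independent for different $\nu$, and $\operatorname{Cov}(\zeta^{\mu\nu},\zeta^{\kappa\nu})=(1-\tau_p)(\delta_{\mu\kappa}+\tau_p)Q_\nu$.

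Put $\gamma_\nu=\hat x^\nu\cdot g^\nu$. Under $\mathbb P_y$,
$$M^{\mu\nu}=\frac{z^\mu v_\nu^T+\tau_pv_\mu(z^\nu-\sigma\gamma_\nu v_\nu)^T+\sigma v_\mu\zeta^{\mu\nu T}+\sigma PU_\mu G^{\mu\nu}U_\nu^T}{\sqrt{Nq_\mu q_\nu}}\,S_\nu . \tag{10}$$
Write this as $M=M^\circ\bigoplus S_\nu$.

Since $\gamma_\nu$ has unit variance, its conditional variance is at most $1$, and $|\mathbb E_y\gamma_\nu|\le|V^{-1/2}z|/\sigma\le\sqrt N|z|/\sigma$. If $R\le K$ or $\tau_p\le0$, then $|\tau_p||v|^2\le C$. Estimating each term of (10) gives, in both cases,
$$\|\mathbb E_yM\|_F\le C\sqrt R\,|z|,\qquad\|\operatorname{Cov}_yM\|\le C\sigma^2 . \tag{11}$$
The same bounds hold for $M^\circ$.

### A2. Spectrum at diffuse strategies

Complete $G$ with independent diagonal blocks to a Gaussian matrix with $\mathbb EG_{ij}G_{kl}=\delta_{ik}\delta_{jl}+\tau_p\delta_{il}\delta_{jk}$. Set $W=G/\sqrt n$. This is the real elliptic ensemble, which is invariant under orthogonal conjugation. By Wick's formula, $n^{-1}\operatorname{tr}W^k$ converges in probability to the $k$th moment of $\mathrm{sc}_\tau$.

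We use a theorem of O'Rourke and Renfrew [11, Theorem 2.10]. For each $\eta>0$ there is $c>0$ such that, with probability tending to one, $s_{\min}(sI-W)\ge c$ for all complex $s$ at distance at least $\eta$ from the filled ellipse with real and imaginary semi-axes $1+\tau$ and $1-\tau$. Their correlation is fixed, but replacing $\tau_p$ by $\tau$ changes $W$ by $o(1)$ in norm.

**Proof of Lemma 3.** Part (i) follows from (9), (11) and $|\det X|\le\|X\|^n$.

For the other parts write $M=\sqrt a\,W+Z$. Then $\mathbb E_y\|Z\|_F\le C$. Indeed, the first three terms of (10), and the diagonal blocks of $W$, have bounded expected Frobenius norm. By (2), the block-diagonal factors on either side of $G$ differ from $I$ by $O(1)$ in that norm. Also $\|\operatorname{Cov}_yZ\|\le C/n$.

We need a deterministic observation. Suppose $X_n$ are semistable, have bounded norm, and $n^{-1}\operatorname{tr}X_n^k$ tends to the $k$th moment of $\mathrm{sc}_{\tau a_0}$ for each $k$. Then
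$$4\tau a_0\le1,\qquad\limsup n^{-1}\ln|\det(I-X_n)|\le L(a_0). \tag{12}$$
To see this, let $\mathfrak n$ be a weak limit of the spectral measures. The function $s\mapsto\int\ln|s-\omega|\,d\mathfrak n(\omega)$ is real analytic on $(1,\infty)$. For large $s$, expansion in moments shows that it equals $\int\ln(s-t)\,d\,\mathrm{sc}_{\tau a_0}(t)$. The second derivative of the latter is unbounded as $s\downarrow2\sqrt{\tau a_0}$. So $4\tau a_0\le1$, and the two functions agree on $(1,\infty)$. Finally, $|1-\omega|\le|s-\omega|$ when $\operatorname{Re}\omega\le1<s$. Letting $s\downarrow1$ proves (12).

For (ii), fix a large $b$. By (9), $\|M\|\le b$ and $\|Z\|_F\le b$ outside probability $e^{-cb^2n}$. Outside probability $e^{-cn^{3/2}}$, the matrix $W$ is within Frobenius distance $n^{1/4}$ of a matrix of bounded norm whose first $k_p$ normalized traces are within $1/k_p$ of their limits. Here $k_p\to\infty$ slowly.

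On these events $M$ satisfies the moment hypothesis of (12). The exceptional events contribute at most $C^ne^{-cb^2n}$, by (i) and Cauchy–Schwarz. Let $b\to\infty$.

For (iii) we regularize the determinant, as in [12]. The function
$$F_\eta(X)=\tfrac12\ln\det(X^TX+\eta^2I)\ge\ln|\det X|$$
is $\sqrt n/(2\eta)$-Lipschitz in Frobenius norm. Since $(1+\tau)\sqrt{a_0}<1$, the result of [11] shows that, with probability tending to one, $\sqrt aW$ is stable and $s_{\min}(I-\sqrt aW)\ge c$. By (12) and the bound on $Z$, the median of $F_\eta(I-M-Y)$ is at most $n(L(a_0)+C\eta^2+o(1))$. By (9), its upper tail is sub-Gaussian with variance parameter $C/\eta^2$. Take exponential moments and let $\eta\to0$. ∎

**Proof of Lemma 4.** Let $R_0=R_-$ in (i) and $R_0=R_+$ in (ii). It suffices to prove the bounds along every sequence with $\max|y^\mu|\to0$ and $R\to R_0$, with $c$ independent of the sequence. Along such a sequence,
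$$a\to a_0=\frac{R_0}{(1+\tau R_0)^2},\quad z=\sqrt Nv+o(1),\quad|v|^2\to R_0,\quad V=I+\tau vv^T+o(1).$$
Gaussian regression gives, uniformly in $\nu$,
$$\sigma\mathbb E_y\gamma_\nu=(1-\tau_p)\,v_\nu\cdot(V^{-1}z)^\nu+\tau_p\,v\cdot V^{-1}z\longrightarrow\frac{\sqrt N\tau R_0}{1+\tau R_0}.$$
The fluctuations of $\gamma$ contribute $O(\sigma)$ to (10) in expected Frobenius norm.

When $\tau_p>0$, split $\zeta^{\mu\nu}$ into a part common to all $\mu$ and parts independent over $\mu$. When $\tau_p\le0$, take the common part to be zero. In either case the remainder contributes a matrix with covariance norm $O(\sigma^2\max|v_\mu|^2)=o(1/n)$. The missing diagonal blocks also have norm $o(1)$. Hence, in operator norm and in probability,
$$M=\sqrt a\,W+v(\kappa v+\xi)^T+o(1),\qquad\kappa=1+\frac\tau{1+\tau R_0}. \tag{13}$$
Here $\xi$ is a centered Gaussian vector, independent of $W$, with covariance norm $O(1/n)$.

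Let $m(s)=\int(s-t)^{-1}d\,\mathrm{sc}_{\tau a_0}(t)$. Uniformly on $|s|\ge s_0>(1+\tau)\sqrt{a_0}$,
$$(\kappa v+\xi)\cdot(sI-\sqrt aW)^{-1}v\longrightarrow\kappa R_0m(s)\quad\text{in probability}.$$
For large $|s|$ this follows from orthogonal invariance and the moments of $W$. The bound of [11] and Vitali's theorem extend it to the stated range.

In case (i), $R_0<R_c\le1$, so $(1+\tau)\sqrt{a_0}<1$. For $|s|\ge1$, (5) gives
$$|\kappa R_0m(s)|\le\kappa R_0m(1)=\tau R_0^2+(1+\tau)R_0<1 .$$
By the Sherman–Morrison formula, there is $c_0>0$ such that $\inf_{|s|\ge1}s_{\min}(sI-M)\ge2c_0$ with probability tending to one. Any matrix within distance $c_0$ of such a matrix is stable. Apply (9).

In case (ii), $\kappa=1$, $m(s)=1/s$ and $a_0=R_0>1$. Fix a real $s\in(\sqrt{R_0},R_0)$. The rank-one term in (13) multiplies $\det(sI-\sqrt aW)>0$ by $1-R_0/s+o(1)<0$. So, with probability tending to one, $\det(sI-M)<0$ and $s_{\min}(sI-M)\ge2c_0$. The sign persists under real perturbations of norm $c_0$, and it forces a real eigenvalue above $s>1$. Apply (9) again. ∎

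### A3. Anti-concentration of the characteristic polynomial

Write $\det(I-tM)=\sum_j\chi_jt^j$. The proof below reveals a Gaussian matrix along successive vectors, as in the tridiagonal reduction of Trotter [13] and the conditioning argument of Bolthausen [14].

**Lemma 6.** *Let $M=M_0+sX$, with $M_0$ real and deterministic and $s>0$. Suppose that $X$ has independent standard normal entries at the off-diagonal positions of a principal submatrix of size $2k+1$, and zeros elsewhere. For $1\le m\le k/4$, the vector $(\chi_2,\dots,\chi_{m+1})$ has a density bounded by*
$$k^{m/2}\prod_{j=2}^{m+1}\Big(\frac4{s\sqrt k}\Big)^j .$$

**Proof.** Split the $2k+1$ indices into $\{0\}$ and sets $\mathsf A,\mathsf B$ of size $k$. Write
$$M=\begin{pmatrix}M_{00}&\psi^T\\ b_0&M'\end{pmatrix},\qquad b_j=(M')^jb_0 .$$
As formal power series,
$$\det(I-tM)=\det(I-tM')\Big(1-tM_{00}-\sum_{j\ge0}t^{j+2}\,\psi\cdot b_j\Big).$$
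Given $M'$ and $b_0$, the vector $(\chi_2,\dots,\chi_{m+1})$ is an affine triangular function of $(\psi\cdot b_j)_{j<m}$, with diagonal entries $-1$.

Let $\delta_j^{\mathsf B}$ be the distance from the restriction $b_j^{\mathsf B}$ to the span of $b_0^{\mathsf B},\dots,b_{j-1}^{\mathsf B}$. Define $\delta^{\mathsf A}_j$ likewise, and let $\delta_j=\min(\delta_j^{\mathsf A},\delta_j^{\mathsf B})$. Using only the randomness of $\psi^{\mathsf B}$, the Gram determinant formula bounds the density by
$$s^{-m}\,\mathbb E\prod_{j<m}\delta_j^{-1}.$$

Condition on all entries of $M'$ outside the blocks $\mathsf A\times\mathsf B$ and $\mathsf B\times\mathsf A$. Let $\mathcal F_j$ be generated by $b_0$ and the vectors $X_{\mathsf{AB}}b_i^{\mathsf B}$, $X_{\mathsf{BA}}b_i^{\mathsf A}$ for $i<j$. It determines $b_0,\dots,b_j$.

Given $\mathcal F_j$, the matrix $X_{\mathsf{AB}}$ is still standard Gaussian on the orthogonal complement of $b_0^{\mathsf B},\dots,b^{\mathsf B}_{j-1}$. Thus $b_{j+1}^{\mathsf A}$ is Gaussian with covariance $(s\delta_j^{\mathsf B})^2I$. The distance $\delta_{j+1}^{\mathsf A}$ is the norm of its projection onto a known subspace of dimension $k'\ge3k/4$.

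By Anderson's inequality, the negative moments of this norm are largest when the mean is zero. A standard normal vector $\xi\in\mathbb R^{k'}$ satisfies, for integers $1\le l\le k/4$,
$$\mathbb E|\xi|^{-2l}=\prod_{i=1}^l(k'-2i)^{-1}\le(4/k)^l .$$
Apply Cauchy–Schwarz, and add the same bound with $\mathsf A$ and $\mathsf B$ exchanged. This gives
$$\mathbb E[\delta_{j+1}^{-l}\mid\mathcal F_j]\le\Big(\frac4{s\sqrt k\,\delta_j}\Big)^l,\qquad\mathbb E\delta_0^{-l}\le\Big(\frac4{s\sqrt k}\Big)^l .$$
In particular the $\delta_j$ are almost surely positive. Integrating $\delta_{m-1},\dots,\delta_0$ in turn, with $l=1,\dots,m$, yields $\mathbb E\prod_{j<m}\delta_j^{-1}\le(4/(s\sqrt k))^{m(m+1)/2}$. This implies the stated bound. ∎

The lemma applies to (10) when $-\frac12\le\tau_p\le0$. In that case $G$ has an independent summand with independent entries of variance $1-|\tau_p|\ge\frac12$. Let $o_\nu\in E$ be a top unit eigenvector of $S_\nu$. The contribution of that summand to $M^{\mu\nu}$ has covariance at least
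$$c\sigma^2\,I\otimes S_\nu^2\succeq c\sigma^2\|S_\nu\|^2\,(o_\mu o_\mu^T)\otimes(o_\nu o_\nu^T).$$
Choose any $2k+1$ players and an orthonormal basis containing their vectors $o_\nu$. In this basis $M$ has the law of $M_0+sX$, with $M_0$ independent of $X$ and
$$s=c\sigma\min_\nu\|S_\nu\|, \tag{14}$$
the minimum being over the chosen players.

### A4. Instability away from uniform play

We prove Proposition 5. Let $\Psi(y)=\varphi(y)(\mathbb E_y\det(I-M)^2)^{1/2}$. By (4), it suffices to bound
$$\int_{a\ge K_0}\Psi(y)\,\mathbb P_y(M\text{ semistable})^{1/2}\,dy .$$

**Step 1: a bound on the total count.** Let $i_\nu$ be a most likely action of player $\nu$. The projections onto $E$ of the coordinate vectors with $i\ne i_\nu$ form a basis whose condition number depends only on $N$. The matrix $S_\nu$ maps the $i$th of them to a vector of norm at most $2x_i^\nu$. By Hadamard's inequality,
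$$|\det(I-M)|\le\prod_\nu\prod_{i\ne i_\nu}(1+C\|M^\circ\|x_i^\nu)\le e^{C\|M^\circ\|/(p\sigma)}\prod_\nu\prod_{i\ne i_\nu}(1+p^2\sigma x_i^\nu).$$
By (9) and (11), the root mean square of the exponential factor is at most $Ce^{C|z|/(\sigma\sqrt p)}\le C'e^{|z|^2/(p\sigma^2)}$.

Since $V\preceq(1+|\tau_p|)I-|\tau_p|vv^T$, for large $p$ we have
$$V^{-1}\succeq(1-C/p)I+\frac{|\Gamma|}{2p}vv^T.$$
Therefore
$$\Psi\le Ce^{-|\Gamma|(v\cdot z)^2/(4p\sigma^2)}\prod_\nu\Big[\Big(\frac{q_\nu}{2\pi\sigma^2}\Big)^{d/2}e^{-(1-C/p)|z^\nu|^2/2\sigma^2}\prod_{i\ne i_\nu}(1+p^2\sigma x^\nu_i)\Big]. \tag{15}$$

Cut $0\le R\le p\ln N$ into $O(p^2)$ intervals of length $1/p$. On each, replace $\sigma$ in (15) by its largest value there. This costs a constant factor. We may then drop the restriction on $R$ and integrate the brackets separately.

Use the coordinates $t_i=y^\nu_{i_\nu}-y^\nu_i\ge0$. They satisfy $e^{-t_i}\le x^\nu_i\le Ne^{-t_i}$ and $|z^\nu|^2\ge c\sum t_i^2$. For $t_0\ge0$,
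$$\int_{t_0}^\infty\sigma^{-1}e^{-ct^2/\sigma^2}dt\le C,\qquad\int_{t_0}^\infty\sigma^{-1}\,p^2\sigma Ne^{-t}\,dt=Np^2e^{-t_0}. \tag{16}$$
Each bracket thus has integral at most $Cp^{2d}$, even if its Gaussian exponent is halved. It follows that
$$\int\Psi\le e^{Cp\ln p},\qquad\int_{|z|>\sigma p^{3/5}}\Psi\le e^{-cp^{6/5}} . \tag{17}$$

Call a player *mixed* if $x_i^\nu\ge p^{-3}$ for some $i\ne i_\nu$, and *nearly pure* otherwise.

**Step 2: at most $p^{2/3}$ mixed players.** For every player, $v_\nu\cdot z^\nu=x^\nu\cdot y^\nu/\sqrt N\ge0$. For a nearly pure player this is at least $c|z^\nu|$, because $\max_iy_i^\nu\ge|y^\nu|/N$. Using $T^2/p\ge2\eta T-\eta^2p$, we bound the first exponential in (15) by
$$e^{b\eta^2p}\prod_{\nu\text{ nearly pure}}e^{-2b\eta|z^\nu|/\sigma},$$
for a constant $b>0$ and any $\eta>0$.

A nearly pure player has $q_\nu=N-o(1)$ and all $t_i>3\ln p$. Expand the product over $i$ in that player's bracket. By (16), every term other than $1$ has integral $O(1/p)$. Including the new factor, the player's integral is therefore at most $\mathbb Ee^{-2b\eta|\xi|}+o(1)$, where $\xi$ is standard normal in $\mathbb R^d$. This is uniform in $\sigma$.

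Fix $\eta$ so small that $e^{b\eta^2}\mathbb Ee^{-2b\eta|\xi|}<1$. The mixed players, including the choice of who they are, contribute $e^{O(p^{2/3}\ln p)}$. The integral of $\Psi$ over this region is thus at most $e^{-cp}$.

In the remaining two steps we may assume $|z|\le\sigma p^{3/5}$. By (17), it suffices to prove $\mathbb P_y(M\text{ semistable})\le e^{-cp^{7/6}}$. Let $\omega_j$ be the eigenvalues of $M$ and $\rho_j=\operatorname{Re}\omega_j$. Since $\operatorname{tr}M=0$, semistability implies
$$\sum_j|\rho_j|\le2n . \tag{18}$$

**Step 3: $R\le p^{2/3}$ and $a\ge K_0$.** Fix a small $\varepsilon>0$ and put $K_0=\varepsilon^{-2}$. The constants $C$ in this step do not depend on $\varepsilon$. By (11),
$$\|\mathbb E_yM\|_F\le C\sigma p^{14/15}=o(\sqrt{an}).$$

Let $\widetilde M=M-\mathbb E_yM$. By (10), covariances between its blocks $(\mu,\nu)$ and $(\nu,\mu)$ are $O(\sigma^2/p)$. So $\operatorname{tr}\widetilde M^2$ has mean $O(a)$. By (11), its variance is $O(n^2\sigma^4)=O(a^2)$. Hence (9) shows that, outside probability $e^{-c\varepsilon^2n^2}$,
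$$M=X_1+X_2,\qquad\|X_1\|\le C\sqrt a,\quad|\operatorname{tr}X_1^2|\le a\sqrt n,\quad\|X_2\|_F\le\varepsilon\sqrt{an}.$$
In particular $|\operatorname{tr}M^2|\le C\varepsilon an$.

In a Schur basis for $M$ we have $\omega_j=(X_1)_{jj}+(X_2)_{jj}$. If $M$ is semistable, (18) gives
$$\sum\rho_j^2\le Cn\sqrt a+\varepsilon\sqrt{an}\Big(\sum\rho_j^2\Big)^{1/2}.$$
Since $\sqrt a\le\varepsilon a$, it follows that
$$\sum|\omega_j|^2=2\sum\rho_j^2-\operatorname{tr}M^2\le C\varepsilon an .$$
Consequently $|\chi_j|\le(\sum_i|\omega_i|)^j/j!\le(Cn\sqrt{\varepsilon a}/j)^j$.

By (2), all but $O(p^{2/3})$ players have $|y^\nu|\le1$, and hence $\|S_\nu\|\ge c$. Apply Lemma 6 and (14) with $k=\lfloor p/4\rfloor$ and $m=\lfloor k/4\rfloor$, so that $s\sqrt k\ge c\sqrt a$. The coefficient bounds hold with probability at most
$$k^{m/2}\prod_{j=2}^{m+1}\Big(\frac{Cn\sqrt\varepsilon}j\Big)^j\le k^{m/2}(C\sqrt\varepsilon)^{m(m+3)/2}.$$
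Here we used $(n/j)^j\le e^n$ and $n\le Cm$. For small $\varepsilon$ this is at most $e^{-cp^2}$.

**Step 4: $R>p^{2/3}$, with more than $p^{2/3}$ mixed players.** Here $\ln\sigma\ge cp^{2/3}$, because $\liminf\lambda_p>0$. By (9) and (11), $\|M\|\le\sigma p^2$ outside probability $e^{-cp^4}$. On that event $|\chi_j|\le(n\sigma p^2)^j$.

Replacing every $\omega_j$ by $\mathrm i\operatorname{Im}\omega_j$ produces a multiset symmetric about zero, whose odd elementary symmetric functions vanish. Making the replacements one at a time and using (18), we find that a semistable $M$ satisfies
$$|\chi_j|\le2n(n\sigma p^2)^{j-1}\qquad\text{for odd }j .$$

A mixed player has $\|S_\nu\|\ge x_i^\nu(1-x^\nu_i/N)\ge p^{-3}/2$ for some $i\neq i_\nu$. Apply Lemma 6 and (14) with $k=\lfloor p^{2/3}/3\rfloor$, $m=\lfloor\sqrt p\rfloor$ and $s=c\sigma p^{-3}$. The powers of $\sigma$ cancel except for one factor $\sigma^{-1}$ for each odd $j$. The probability is therefore at most
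$$p^{Cm^2}\sigma^{-\lfloor m/2\rfloor}\le e^{-cp^{7/6}}.$$

Together with (17), Steps 2–4 cover all points with $a\ge K_0$. ∎
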